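# Derivative-based sensitivity indices: minimax errors and the Poincaré spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total and total-interaction sensitivity indices are integrals of model derivatives, and Lamboni (2020) used this fact to build unbiased estimators. We determine how accurate any estimator can be when the derivatives are controlled in mean square. The inputs are independent with continuous positive densities, and the target is the non-normalized index of a proper subset of $k$ inputs. The conditional mean square of the cross-derivative, given the other inputs, has $L^q$ norm at most one. First, we bound the worst-case error from $N$ runs from below by the power mean of order $\max\{2,q/(q-1)\}$ of the first $N$ inverse Poincaré eigenvalues. This bound covers adaptive algorithms that observe the model and all its derivatives. Second, we attain it with kernels that use two derivative evaluations. Both statements hold up to factors depending only on $k$. Third, for $q\ge2$ and inputs satisfying a Poincaré inequality, asymptotic normality at rate $\sqrt N$ for every model is possible exactly when the inverse eigenvalues are square-summable. For densities proportional to $\exp(-|x|^\beta)$, this means $\beta>4/3$. Finally, we show that the existing estimator has infinite variance for a linear model whenever the input has finite variance and unbounded support.

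*Keywords:* Derivatives, Generalized sensitivity indices, Importance sampling, Minimax lower bounds, Poincaré inequalities.

## 1. Introduction

Variance-based sensitivity analysis ranks the uncertain inputs of a model by their shares of the output variance. Total indices and total-interaction indices ([2; 3]) indicate which inputs and interactions can be neglected. Poincaré inequalities bound these indices by a constant times the mean square of a derivative, known as a derivative global sensitivity measure (DGSM) ([4; 5; 6]).

Lamboni [1] replaced these bounds with equalities and obtained unbiased estimators of the covariance matrices that define generalized sensitivity indices (GSIs). Their asymptotic normality is stated for all continuous positive densities and square-integrable derivatives. The conclusion of [1] asks for more robust estimators and for a comparison with derivative-free algorithms. Later work gave further integral identities ([7]), and used the Poincaré eigenbasis, with or without weights, to bound the indices from below and to build surrogate models ([8; 9; 10]). Efficiency results for Sobol' indices concern prescribed sampling schemes ([11; 12]), and importance sampling has been studied for variance reduction ([13]). To our knowledge, the best accuracy attainable under DGSM-type assumptions was not known.

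In this paper, we determine that accuracy for every input distribution allowed in [1]. Suppose that the conditional DGSM of a proper subset of $k$ inputs has $L^q$ norm at most one. We prove that the minimax error from $N$ runs is of order
$$
\left(\frac{\lambda_1^r+\dots+\lambda_N^r}{N}\right)^{1/r},\qquad r=\max\left\{2,\frac q{q-1}\right\},
$$
where the $\lambda_i$ are the inverse Poincaré eigenvalues, defined by a max-min formula. The constants depend only on $k$. Thus the first eigenvalue bounds the index, while the first $N$ determine how well it can be estimated. The order is attained from one cross-derivative alone. Model values, other derivatives and adaptive designs cannot improve it.

Several of our tools have classical origins. The discretization of the spectrum is a truncated, tensorized form of estimates for Hardy operators ([14]). The lower bounds use Bakhvalov's bump-function method ([15]; see [16] for mixed norms) and the method of two fuzzy hypotheses ([17]). Sampling in proportion to squared entries comes from randomized linear algebra ([18]). The main step is to recover the spectral power mean from disjointly supported models, for an arbitrary continuous density, and to hide these models from adaptive algorithms.

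Section 2 defines the minimax error and localizes the spectrum. Section 3 gives the lower bounds, and Section 4 gives matching estimators. Section 5 treats sampling, standard distributions and the estimator of [1]. Section 6 concludes, and the appendices contain the proofs.

### Notation

The input $X_j$ takes values in an open interval $\Omega_j$, with density $\rho_j$ and distribution function $F_j$. The model $\mathbf f$ maps $\Omega=\prod_{j=1}^d\Omega_j$ to $\mathbb R^n$. We fix $u\subset\{1,\dots,d\}$ with $1\le k=|u|<d$. We write $\mathbf Z=\mathbf X_{\sim u}$ for the other inputs, $\partial_v$ for the cross-derivative in the variables of $v$, and $\mathbf g=\partial_u\mathbf f$.

For $j\in u$, let $w_j$ be a continuous positive weight on $\Omega_j$, and put
$$\omega(s)=\prod_{j\in u}w_j(s_j)\rho_j(s_j),\qquad s\in\Omega_u=\prod_{j\in u}\Omega_j .$$
The choice $w_j=1$ gives the usual DGSM. Throughout, we assume the following.

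- A1: the inputs are independent.
- A2: $\mathbb E\|\mathbf f(\mathbf X)\|^2<\infty$.
- A3: $\mathbf f$ is measurable, and $\partial_v\mathbf f(\cdot,z)$ exists and is continuous for every $v\subseteq u$ and every $z$.
- A4: $\mathbb E[\|\partial_v\mathbf f(\mathbf X)\|^2\prod_{j\in v}w_j(X_j)]<\infty$ for every $v\subseteq u$.
- A5: each $\rho_j$ is continuous and positive on $\Omega_j$.

These are the assumptions of [1], with continuity added to A3 and weights allowed in A4. We use $\|\cdot\|_F$ and $\|\cdot\|_{HS}$ for the Frobenius and Hilbert–Schmidt norms. A power mean of order $\infty$ is a maximum.

## 2. Derivative-based indices and the Poincaré spectrum

This section writes the indices as quadratic forms, defines the minimax error, and compares the spectrum with explicit local quantities.

### 2.1. The total-interaction covariance matrix

Let $\mathbb E_j$ denote integration over $X_j$. The total-interaction covariance matrix is
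$$\Sigma(\mathbf f)=\Sigma_u^{sup}=\mathbb V\Big[\prod_{j\in u}(\mathrm{Id}-\mathbb E_j)\mathbf f(\mathbf X)\Big].$$
For $k=1$, it is the total-effect covariance matrix. Its trace and Frobenius norm are the numerators of the two types of GSIs in [1]. Define
$$\Gamma(s,t)=\prod_{j\in u}\big[F_j(\min\{s_j,t_j\})-F_j(s_j)F_j(t_j)\big].$$
The following form of Hoeffding's covariance identity is known (see [1; 7]).

**Lemma 1.** *Whenever the right-hand side converges absolutely,*
$$\Sigma(\mathbf f)=\mathbb E\iint\mathbf g(s,\mathbf Z)\,\mathbf g(t,\mathbf Z)^T\,\Gamma(s,t)\,ds\,dt.\tag{2.1}$$

**Proof.** See Appendix A. □

Let $T$ be the positive semidefinite operator on $L^2(\Omega_u,ds)$ with kernel $\Gamma(s,t)/\sqrt{\omega(s)\omega(t)}$. It is a tensor product of operators $T_j$. By Lemma 1, $\|T_j\|$ is the best constant in the Poincaré inequality
$$\mathbb V[\phi(X_j)]\le\|T_j\|\,\mathbb E[w_j(X_j)\phi'(X_j)^2].$$

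**Definition 1.** *If $T$ is bounded, put*
$$\lambda_i=\sup_{\dim V=i}\ \min_{x\in V,\,\|x\|=1}\langle x,Tx\rangle,\qquad M_{N,r}=\Big(\frac1N\sum_{i=1}^N\lambda_i^r\Big)^{1/r}.\tag{2.2}$$
*Otherwise, put $M_{N,r}=\infty$.*

When $T_j$ is compact, its eigenvalues are the reciprocals of the non-zero Neumann eigenvalues of $\phi\mapsto-(w_j\rho_j\phi')'/\rho_j$. When all factors are compact, the $\lambda_i$ are the products of these reciprocals, in decreasing order.

### 2.2. Definition of the minimax error

The conditional DGSM is
$$\nu(z)=\int\|\mathbf g(s,z)\|^2\omega(s)\,ds.$$
For $1\le q\le\infty$, let $\mathcal F_q$ be the class of models with $\|\nu(\mathbf Z)\|_{L^q}\le1$. Thus $\mathcal F_1$ consists of the models whose DGSM is at most one. If $T$ is bounded, then (2.1) converges absolutely on these classes, and $\mathrm{Tr}\,\Sigma(\mathbf f)\le\lambda_1$.

A *run* at $\mathbf x\in\Omega$ returns $\mathbf f(\mathbf x)$ and all partial derivatives that exist at $\mathbf x$. An algorithm knows the input distribution, may be randomized, and may choose each point from the previous answers.

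**Definition 2.** *The minimax error is*
$$e_N(q)=\inf_{\widehat\Sigma}\ \sup_{\mathbf f\in\mathcal F_q}\mathbb E\|\widehat\Sigma-\Sigma(\mathbf f)\|_F,$$
*where the infimum is over algorithms using at most $N$ runs. We associate with $q$ the exponent $r=\max\{2,q/(q-1)\}$. In particular, $r=\infty$ for $q=1$ and $r=2$ for $q\ge2$.*

### 2.3. Localization of the spectrum

Put $y_j=\log(F_j/(1-F_j))$. For $\ell\in\mathbb Z^k$, define the cell
$$I_\ell=\{s:\ell_j\le y_j(s_j)<\ell_j+1\text{ for all }j\in u\},$$
and set
$$\alpha(s)=\frac{\prod_{j\in u}F_j(s_j)(1-F_j(s_j))}{\omega(s)},\qquad a_\ell=\int_{I_\ell}\alpha(s)\,ds,\qquad \tau_{N,r}=\sup_{|H|=N}\Big(\frac1N\sum_{\ell\in H}a_\ell^r\Big)^{1/r}.\tag{2.3}$$
Each cell has compact closure in $\Omega_u$, so $0<a_\ell<\infty$.

**Lemma 2.** *For $N\ge1$ and $2\le r\le\infty$,*
$$e^{-k/2}\tau_{N,r}\le M_{N,r}\le3\cdot7^k\,\tau_{N,r}.\tag{2.4}$$

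**Proof.** See Appendix B. □

A model whose derivative is supported in one cell may be non-zero far from that cell, where a run would detect it. The lower bounds therefore need models that have disjoint supports themselves.

**Lemma 3.** *Let $H\subset\mathbb Z^k$ be finite and non-empty, and let $2\le r\le\infty$. There are $J\le|H|$ functions $\psi_i(s)=\prod_{j\in u}\psi_{ij}(s_j)$, with pairwise disjoint supports, such that*

*(i) $\psi_{ij}'\in C_c^\infty(\Omega_j)$, $\ \mathbb E[w_j(X_j)\psi_{ij}'(X_j)^2]=1$, and $\mathbb E[\psi_{ij}(X_j)^2]\le2\,\mathbb V[\psi_{ij}(X_j)]$;*

*(ii) the numbers $b_i=\Sigma(\psi_i)=\prod_{j\in u}\mathbb V[\psi_{ij}(X_j)]$ satisfy*
$$\|b\|_r\ge800^{-k}\,\|(a_\ell)_{\ell\in H}\|_r.\tag{2.5}$$

**Proof.** See Appendix C. □

## 3. Lower bounds for estimators using model derivatives

Theorem 1 gives a worst-case bound for each $N$, and a bound for a single model that does not depend on $N$.

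**Theorem 1.** *Assume A1–A5 and $1\le k<d$.*

*(i) There is an absolute constant $C$ such that, for all $N\ge1$ and $1\le q\le\infty$,*
$$e_N(q)\ge C^{-k}M_{N,r}.\tag{3.6}$$
*This bound already holds for $C^\infty$ models with one non-zero output.*

*(ii) Suppose that $T$ is bounded, and let $0<\varepsilon_N=o(M_{N,2})$. For every sequence of algorithms $\widehat\Sigma_N$ using at most $N$ runs, there is a $C^\infty$ model $\mathbf f\in\mathcal F_\infty$ such that*
$$\mathbb P\big(\|\widehat\Sigma_N-\Sigma(\mathbf f)\|_F\ge\varepsilon_N\big)\ge\tfrac18\quad\text{for infinitely many }N.\tag{3.7}$$

**Proof.** See Appendix D. □

**Remark 1.** The difficult models depend on $\mathbf X_u$ and on one further input, in which they vary rapidly. Assumptions A1–A5 allow this. The theorem does not cover $u=\{1,\dots,d\}$, or classes with additional smoothness bounds.

## 4. Optimal estimators using two derivative evaluations

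We estimate (2.1) by sampling its two arguments jointly. Let $(S,S')$ have density $p$ on $\Omega_u^2$ and be independent of $\mathbf Z$. Consider the kernel
$$\mathbf K_p=\frac{\Gamma(S,S')}{2\,p(S,S')}\Big[\mathbf g(S,\mathbf Z)\mathbf g(S',\mathbf Z)^T+\mathbf g(S',\mathbf Z)\mathbf g(S,\mathbf Z)^T\Big].\tag{4.8}$$
For $N\ge2$, let $\widehat\Sigma_p$ be the average of $m=\lfloor N/2\rfloor$ independent copies of $\mathbf K_p$.

### 4.1. A kernel attaining the lower bound

Suppose that $T$ is bounded and $q>1$. Put $c_{\ell\ell'}=\exp\{(k-\|\ell-\ell'\|_1)/2\}$ and $\bar a_{\ell\ell'}=\max\{a_\ell,a_{\ell'}\}$. On $I_\ell\times I_{\ell'}$, define
$$p_N(s,t)=P_{\ell\ell'}\frac{\alpha(s)\alpha(t)}{a_\ell a_{\ell'}},\qquad P_{\ell\ell'}=D^{-1}c_{\ell\ell'}\,\bar a_{\ell\ell'}^{\,r}\,\mathbb 1[\bar a_{\ell\ell'}>\tau_{N,r}],\tag{4.9}$$
where $D$ is the normalizing constant. If no $a_\ell$ exceeds $\tau_{N,r}$, we set $\widehat\Sigma_{p_N}=0$.

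**Theorem 2.** *Assume A1–A5. If $T$ is bounded, $q>1$ and $N\ge2$, then*
$$\sup_{\mathbf f\in\mathcal F_q}\mathbb E\|\widehat\Sigma_{p_N}-\Sigma(\mathbf f)\|_F\le6\cdot12^k\,M_{N,r}.\tag{4.10}$$
*The same bound holds for the errors of $\mathrm{Tr}\,\widehat\Sigma_{p_N}$ and $\|\widehat\Sigma_{p_N}\|_F$.*

**Proof.** See Appendix E. □

### 4.2. Unbiasedness and asymptotic normality

No truncation is needed when
$$\|T\|_{HS}^2=\iint\frac{\Gamma(s,t)^2}{\omega(s)\omega(t)}\,ds\,dt=\sum_{i\ge1}\lambda_i^2<\infty.\tag{4.11}$$
In this case, let $p_*$ be the integrand in (4.11), normalized to be a density.

**Theorem 3.** *Assume A1–A5, (4.11) and $\mathbb E[\nu(\mathbf Z)^2]<\infty$. Then*

*(i) $\widehat\Sigma_{p_*}$ is unbiased, and*
$$\mathbb E\|\widehat\Sigma_{p_*}-\Sigma(\mathbf f)\|_F^2\le\frac{\|T\|_{HS}^2\,\mathbb E[\nu(\mathbf Z)^2]}m;\tag{4.12}$$

*(ii) as $m\to\infty$,*
$$\sqrt m\,\mathrm{Vec}\big[\widehat\Sigma_{p_*}-\Sigma(\mathbf f)\big]\xrightarrow{\mathcal D}\mathcal N\big(\mathbf 0,\mathbb V(\mathrm{Vec}[\mathbf K_{p_*}])\big).$$

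**Proof.** See Appendix E. □

Together, the three theorems give the main result.

**Corollary 1.** *Assume A1–A5 and $1\le k<d$.*

*(i) For an absolute constant $C$, all $N\ge1$ and all $1\le q\le\infty$,*
$$C^{-k}M_{N,r}\le e_N(q)\le C^kM_{N,r}.\tag{4.13}$$
*The same bounds hold for estimating $\mathrm{Tr}\,\Sigma(\mathbf f)$ or $\|\Sigma(\mathbf f)\|_F$.*

*(ii) The error $e_N(1)$ never tends to zero. For $q>1$, $e_N(q)\to0$ if and only if $T$ is compact.*

*(iii) If $q\ge2$ and $T$ is bounded, the following are equivalent:*

- *condition (4.11) holds;*
- *$e_N(q)=O(N^{-1/2})$;*
- *for some sequence of algorithms, $\sqrt N(\widehat\Sigma_N-\Sigma(\mathbf f))$ has a possibly degenerate normal limit for every $\mathbf f\in\mathcal F_q$.*

**Proof.** Point (i) follows from Theorems 1 and 2. For the upper bound with $q=1$ or $N=1$, the zero estimator has error at most $\lambda_1=M_{N,r}$. For bounded $T$ and $r<\infty$, we have $M_{N,r}\to\lim_i\lambda_i$, and this limit vanishes exactly when $T$ is compact. This gives (ii). In (iii), the first two statements are equivalent by (i), and Theorem 3 gives the third. If (4.11) fails, then $\sqrt N M_{N,2}\to\infty$. Theorem 1(ii), with $\varepsilon_N=(M_{N,2}/\sqrt N)^{1/2}$, then gives a model whose rescaled error is not tight. □

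A fourth moment of the derivative restores the Monte Carlo rate for more distributions. Take $w_j=1$ and define
$$\Lambda=\sup\Big\{\iint\phi(s)\phi(t)\Gamma(s,t)\,ds\,dt:\ \phi\in C_c^\infty(\Omega_u),\ \mathbb E[\phi(\mathbf X_u)^4]\le1\Big\}.$$
If $T$ is bounded, then $\Lambda\le\lambda_1$.

**Proposition 1.** *Assume A1–A5, $k<d$, $w_j=1$ and $\Lambda<\infty$. There is a density $p$ such that $\mathbf K_p$ is unbiased and*
$$\mathbb E\|\mathbf K_p\|_F^2\le\tfrac43\Lambda^2\,\mathbb E\|\mathbf g(\mathbf X)\|^4$$
*whenever the right-hand side is finite. For $N\ge2$, the minimax error over the models with $\mathbb E\|\mathbf g(\mathbf X)\|^4\le1$ lies between $\Lambda/(11\sqrt N)$ and $2\Lambda/\sqrt N$.*

**Proof.** See Appendix F. □

## 5. Computational issues

### 5.1. Algorithm and computational cost

The density $p_*$ factorizes over the inputs and does not depend on the model.

**Algorithm 1.** *Estimation of $\Sigma_u^{sup}$ under (4.11).*

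- Independently for each $j\in u$, draw $s<t$ with density proportional to
$$\frac{F_j(s)^2}{w_j(s)\rho_j(s)}\cdot\frac{(1-F_j(t))^2}{w_j(t)\rho_j(t)},$$
and assign these two values to $(S_j,S_j')$ in uniformly random order.
- Draw $\mathbf Z$, and evaluate $\mathbf g(S,\mathbf Z)$ and $\mathbf g(S',\mathbf Z)$.
- Compute (4.8) with $p=p_*$, and average over $m$ repetitions.

The cost is $2m$ derivative evaluations, against $4m$ in [1]. For a uniform input on $(0,1)$ with $w_j=1$, the values $s<t$ are the third and fourth order statistics of six independent uniform variables.

### 5.2. Test cases

The rates below are obtained analytically. For $k=1$ and $w=1$, a change of variables gives
$$a_\ell=\int_\ell^{\ell+1}\Big(\frac{F(1-F)}\rho\Big)^2dy.$$
If $\rho(x)\propto e^{-|x|^\beta}$, then $F(1-F)/\rho\asymp(1+|x|)^{1-\beta}$ and $1+|y|\asymp(1+|x|)^\beta$. Hence
$$a_\ell\asymp(1+|\ell|)^{-\sigma},\qquad\sigma=2-2/\beta.\tag{5.14}$$
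The number of $\ell\in\mathbb Z^k$ with $\prod_j(1+|\ell_j|)\le x$ is of order $x(\log x)^{k-1}$. For $k$ such inputs and $\beta>1$, the $i$-th largest cell weight is therefore of order $((\log i)^{k-1}/i)^\sigma$.

For the standard exponential, logistic and Gumbel laws, $F(1-F)/\rho$ is bounded and tends to one in the right tail. The inverse eigenvalues are $(\pi i)^{-2}$ for the uniform law, and $1/i$ in the Hermite and Laguerre cases. Lemma 2 and Corollary 1 now give Table 1.

| Law of each $X_j$, $j\in u$ | Weight | $\sum_i\lambda_i^2$ | Order of $e_N(q)$ |
|---|---|---|---|
| Uniform on $(0,1)$ | $1$ | $90^{-k}$ | $N^{-1/2}$ |
| Standard Gaussian | $1$ | $(\pi^2/6)^k$ | $N^{-1/2}$ |
| $\beta>4/3$ | $1$ | finite | $N^{-1/2}$ |
| $\beta=4/3$ | $1$ | $\infty$ | $N^{-1/2}(\log N)^{k/2}$ |
| $1\le\beta<4/3$ | $1$ | $\infty$ | $((\log N)^{k-1}/N)^{2-2/\beta}$ |
| $0<\beta<1$ | $1$ | $T$ unbounded | $\infty$ |
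| Exponential, logistic, Gumbel | $1$ | $\infty$ | $1$ |
| Standard exponential | $x$ | $(\pi^2/6)^k$ | $N^{-1/2}$ |

Table 1: Minimax errors for $q\ge2$, fixed $k<d$ and $N\to\infty$. The rows indexed by $\beta$ refer to $\rho(x)\propto\exp(-|x|^\beta)$.

### 5.3. Comparison with existing estimators

The estimator of [1] draws its points from the input distribution and divides by the density. Proposition 2 shows the consequences of each choice.

**Proposition 2.** *Let $u=\{j\}$ and $w_j=1$.*

*(i) Suppose that $\Omega_j$ is unbounded and $\mathbb E[X_j^2]<\infty$. For $f(\mathbf x)=x_j$, the kernel (4.30) of [1] has infinite variance. The error of the resulting estimator, multiplied by $\sqrt m$, does not converge in distribution.*

*(ii) Suppose that $X_j$ is standard Gaussian. Consider an algorithm whose $N\ge2$ points are chosen independently of the model, each with a standard Gaussian $j$-th coordinate. Its worst-case error on $\mathcal F_\infty$ is at least $c/\log N$, for an absolute constant $c>0$.*

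**Proof.** See Appendix G. □

By (i), Theorems 3(iii) and 4(iii) of [1] need an assumption beyond A1–A5. Higher moments of the model are not enough, since the Gaussian linear model has all moments. Point (ii) covers the usual pick-freeze, Latin hypercube and randomized quasi-Monte Carlo designs. For a Gaussian input, Algorithm 1 lowers the worst-case error on $\mathcal F_\infty$ from at least $c/\log N$ to the optimal order $N^{-1/2}$.

## 6. Conclusion

For independent inputs with continuous positive densities, the Poincaré spectrum determines the minimax error of the non-normalized total-interaction index of any proper subset of inputs. This holds under every $L^q$ bound on the conditional DGSM, up to factors depending only on the interaction order. Kernels with two derivative evaluations attain this error, so derivative-free and adaptive algorithms cannot improve its order on these classes. We have not determined the best constants, their growth with $k$, or the error when $u$ contains all inputs.

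## Appendix A. Proof of Lemma 1

Let $\mathbf X'_u$ be an independent copy of $\mathbf X_u$. Let $\Delta$ be the alternating sum of $\mathbf f(\cdot,\mathbf Z)$ over the corners of the box spanned by $\mathbf X_u$ and $\mathbf X_u'$. The formula of [2], applied to linear combinations of the outputs, gives $\Sigma(\mathbf f)=2^{-k}\mathbb E[\Delta\Delta^T]$.

By A3, $\Delta$ is, up to sign, the integral of $\mathbf g(\cdot,\mathbf Z)$ over this box. Two fixed points $s,t$ both lie in the box with probability $2^k\Gamma(s,t)$. Fubini's theorem gives (2.1).

## Appendix B. Proof of Lemma 2

In one dimension, for $s\le t$,
$$F(s)(1-F(t))=\sqrt{F(s)(1-F(s))F(t)(1-F(t))}\;e^{-(y(t)-y(s))/2}.$$
The kernel of $T$ is therefore
$$\sqrt{\alpha(s)\alpha(t)}\,\kappa(s,t),\qquad\kappa(s,t)=\exp\Big(-\frac12\sum_{j\in u}|y_j(s_j)-y_j(t_j)|\Big).\tag{B.1}$$
Recall that $c_{\ell\ell'}=\exp\{(k-\|\ell-\ell'\|_1)/2\}$. We have $\kappa\le c_{\ell\ell'}$ on $I_\ell\times I_{\ell'}$, and $\kappa\ge e^{-k/2}$ on $I_\ell\times I_\ell$. Moreover,
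$$\sum_{\ell'}c_{\ell\ell'}=\Big(e^{1/2}\,\frac{1+e^{-1/2}}{1-e^{-1/2}}\Big)^k\le7^k.\tag{B.2}$$
The block $T_{\ell\ell'}$ associated with two cells has Hilbert–Schmidt norm at most $c_{\ell\ell'}\sqrt{a_\ell a_{\ell'}}$. By (B.2) and Schur's test, the compression $T^{(x)}$ of $T$ to the cells with $a_\ell\le x$ satisfies
$$\|T^{(x)}\|\le7^kx.\tag{B.3}$$

The functions $\phi_\ell=\mathbb 1_{I_\ell}\sqrt{\alpha/a_\ell}$ are orthonormal, and $\langle\phi_\ell,T\phi_\ell\rangle\ge e^{-k/2}a_\ell$. Thus
$$e^{-k/2}\sup_\ell a_\ell\le\|T\|\le7^k\sup_\ell a_\ell .$$
This settles the unbounded case and the case $r=\infty$. Assume now that $T$ is bounded and $r<\infty$, and write $\tau=\tau_{N,r}$.

Compress $T$ to the span of $N$ of the $\phi_\ell$. The ordered eigenvalues of this matrix are at most $\lambda_1,\dots,\lambda_N$. By Jensen's inequality, the sum of the $r$-th powers of its diagonal entries is at most $\sum_{i\le N}\lambda_i^r$. This proves the left inequality in (2.4).

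For the right inequality, let $H_N=\{\ell:a_\ell>\tau\}$. The definition of $\tau$ gives
$$|H_N|<N,\qquad\sum_{\ell\in H_N}a_\ell^r\le N\tau^r.\tag{B.4}$$
The self-adjoint operator $T'=T-T^{(\tau)}$ consists of the blocks with at least one index in $H_N$. For a fixed difference $\ell'-\ell=h$, these blocks have orthogonal domains and orthogonal ranges. Each index of $H_N$ occurs in at most two of them. Since $r\ge2$, the Schatten $r$-norm of each block is at most its Hilbert–Schmidt norm. Their sum therefore has Schatten $r$-norm at most $c_{0h}(2N)^{1/r}\tau$.

Summing over $h$ bounds the Schatten $r$-norm of $T'$ by $7^k(2N)^{1/r}\tau$. The max-min formula and (B.3) give $\lambda_i\le s_i(T')+7^k\tau$, where $s_i$ is the $i$-th singular value. Hence $M_{N,r}\le(2^{1/r}+1)7^k\tau$.

## Appendix C. Proof of Lemma 3

First take $k=1$ and consider the cells with $\ell\ge0$. Put $R_\ell=\int_{I_\ell}ds/\omega(s)$. For $y\ge0$, we have $e^{-y}/4\le F(1-F)\le e^{-y}$ and $dF=F(1-F)\,dy$. Thus
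$$a_\ell\le e^{-\ell}R_\ell,\qquad\mathbb P(X\in I_\ell)\ge e^{-\ell-1}/4.\tag{C.1}$$
By approximating $1/(R_\ell\omega)$, choose a smooth $\eta_\ell\ge0$, compactly supported in the interior of $I_\ell$, with
$$\int\eta_\ell=1,\qquad\int\eta_\ell^2\,\omega\le2/R_\ell.$$

Treat the even and the odd indices separately. Within one parity class, let $\ell_1$ be the first index. Let $\ell_{i+1}$ be the first later index of that class with $R_{\ell_{i+1}}\ge R_{\ell_i}$, if there is one. Define $\phi_i$ to vanish to the left of $I_{\ell_i}$ and to satisfy
$$\phi_i'=\eta_{\ell_i}-\eta_{\ell_{i+1}},$$
omitting the second term if the sequence ends at $\ell_i$. Then $\int(\phi_i')^2\omega\le4/R_{\ell_i}$.

The function $\phi_i$ vanishes on $\{y<0\}$, which has probability $1/2$. It equals one on the adjacent cell $I_{\ell_i+1}$, because $\ell_{i+1}\ge\ell_i+2$. By the Cauchy–Schwarz inequality and (C.1),
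$$\mathbb V[\phi_i(X)]\ge\tfrac12\mathbb E[\phi_i(X)^2]\ge e^{-\ell_i-2}/8.$$
Rescale $\phi_i$ to a function $\psi_i$ with $\int(\psi_i')^2\omega=1$. Since $32e^2<237$,
$$\mathbb V[\psi_i(X)]\ge e^{-\ell_i}R_{\ell_i}/237.\tag{C.2}$$

Assign to $\psi_i$ the indices of its class with $\ell_i\le\ell<\ell_{i+1}$, or all remaining indices if the sequence ends. They satisfy $R_\ell\le R_{\ell_i}$. Therefore
$$\sum_{\ell\text{ assigned to }\psi_i}a_\ell\le\frac{e^{-\ell_i}R_{\ell_i}}{1-e^{-2}}\le275\,\mathbb V[\psi_i(X)].\tag{C.3}$$
The functions with even $i$ have disjoint supports, as do those with odd $i$. Repeat the construction for the cells with $\ell<0$, using $-y$ in place of $y$. Every cell is now assigned to a function. The functions form eight families, with disjoint supports within each family.

For general $k$, take tensor products. This gives $8^k$ families, and the cells assigned to a product $\psi$ have total weight at most $275^k\Sigma(\psi)$. Keep the functions to which a cell of $H$ is assigned. There are at most $|H|$ of them, and the vector of their values $\Sigma(\psi)$ has $r$-norm at least $275^{-k}\|(a_\ell)_{\ell\in H}\|_r$. One family retains a fraction at least $8^{-k/r}$ of this norm. Since $275\sqrt8<800$, this family satisfies (2.5).

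## Appendix D. Proof of Theorem 1

It suffices to treat scalar models. Fix $H$ with $|H|=N$, and take $\psi_1,\dots,\psi_J$ and $b$ from Lemma 3. Let $X_0$ denote one input outside $u$.

If an open interval $U$ satisfies $\mathbb P(X_0\in U)=\zeta>0$, then for every $L$ there are $\chi_1,\dots,\chi_L\in C_c^\infty(U)$ with disjoint supports such that
$$0\le\chi_h\le1,\qquad\mathbb E[\chi_h(X_0)^2]=\zeta/(2L).$$
We have $\Sigma(\chi_h\psi_i)=\zeta b_i/(2L)$. The index $\Sigma$ is additive over models with disjoint supports in $x_0$.

**Step 1: the case $1\le q<2$.** Take $\zeta=1$, and run the algorithm on the zero model. Let $N_i$ be the expected number of points whose $u$-coordinates lie in the support of $\psi_i$. Then $\sum_iN_i\le N$. The integers $L_i=\lfloor4N_i\rfloor+1$ have sum at most $5N$, so some $i$ satisfies
$$b_iL_i^{-1/r}\ge\|b\|_r(5N)^{-1/r}.$$

Take $L=L_i$. For some $h$, the algorithm visits the support of $\chi_h\psi_i$ with probability at most $1/4$. The model $f=L^{1/(2q)}\chi_h\psi_i$ satisfies
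$$\mathbb E[\nu^q]=L\,\mathbb E[\chi_h^{2q}]\le1,\qquad\Sigma(f)=\tfrac12b_iL^{-1/r}.$$
With the same random seed, the algorithm gives the same answer for $f$ and for zero with probability at least $3/4$. For one of these two models, its mean error is therefore at least
$$\tfrac38\Sigma(f)\ge\|b\|_rN^{-1/r}/12.\tag{D.1}$$

**Step 2: the case $q\ge2$.** We prove a statement valid for every interval $U$ as above. For every algorithm, some smooth $f\in\mathcal F_\infty$, with compact $x_0$-support in $U$, satisfies
$$\mathbb P\Big(|\widehat\Sigma-\Sigma(f)|\ge\frac{\zeta\|b\|_2}{320\sqrt N}\Big)\ge\frac14.\tag{D.2}$$

Put $\psi_0=0$ and $b_0=0$. For $Y\in\{0,\dots,J\}^L$, let $f_Y=\sum_h\chi_h\psi_{Y_h}$. Then $\nu\le1$ and
$$\Sigma(f_Y)=\frac\zeta{2L}\sum_{h=1}^Lb_{Y_h}.$$
For $1\le i\le J$, set
$$\pi_i=\frac{b_i^2}{4\|b\|_2^2},\qquad\delta_i=\frac{b_i}{40\|b\|_2\sqrt N},\qquad\pi_i'=\pi_i+\delta_i.$$
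Since $J\le N$, we have $\sum_i\pi_i=1/4$ and $\sum_i\pi_i'\le1/2$. Also, $\delta_i^2/\pi_i=1/(400N)$ for every $i$.

Consider two priors under which the $Y_h$ are independent, with probabilities $\pi_i$ and $\pi_i'$ respectively. In both, the remaining mass is placed on $0$. The prior means of $\Sigma(f_Y)$ differ by
$$\Delta=\frac\zeta2\sum_ib_i\delta_i=\frac{\zeta\|b\|_2}{80\sqrt N}.$$
By Chebyshev's inequality, we can fix $L$ so large that, under each prior, $\Sigma(f_Y)$ deviates from its mean by at least $\Delta/4$ with probability at most $1/6$.

A point belongs to the support of at most one product $\chi_h\psi_i$. Replace a run at such a point by the answer to the question "is $Y_h=i$?". This answer determines $f_Y$ near the point, so it can only help the algorithm. Runs elsewhere reveal nothing, and neither do questions whose answer is already known.

For any other question $(h,i)$, let $E$ be the set of values already excluded for $Y_h$. Write $\pi(E)=\sum_{i'\in E}\pi_{i'}$, and define $\pi'(E)$ and $\delta(E)$ likewise. The conditional probabilities of a positive answer are
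$$x=\frac{\pi_i}{1-\pi(E)},\qquad x'=\frac{\pi_i'}{1-\pi'(E)}.$$
They satisfy
$$0\le x'-x\le2\delta_i+3\pi_i\delta(E),\qquad x'(1-x')\ge\pi_i/2.$$
The Kullback–Leibler divergence between the two answers is thus at most
$$\frac{(x'-x)^2}{x'(1-x')}\le16\frac{\delta_i^2}{\pi_i}+36\,\pi_i\,\delta(E)^2.\tag{D.3}$$

Let $Q_h$ be the total number of these questions about $Y_h$. The Cauchy–Schwarz inequality gives
$$\delta(E)^2\le\pi(E)\sum_{i'\in E}\frac{\delta_{i'}^2}{\pi_{i'}}\le\frac{Q_h}{1600N}.$$
The questions about $Y_h$ involve distinct values $i$, whose probabilities $\pi_i$ sum to at most $1/4$. Along every execution, the sum of the bounds (D.3) is therefore at most
$$\sum_h\Big(\frac{16}{400}+\frac9{1600}\Big)\frac{Q_h}N<\frac1{20}.$$
By the chain rule and Pinsker's inequality, the two laws of the seed and the answers have total variation distance less than $1/6$.

Suppose that (D.2) fails for every $f_Y$. Compare $\widehat\Sigma$ with the midpoint of the two prior means. This test has error probabilities summing to at most $2(1/4+1/6)=5/6$, which contradicts the total variation bound. Hence (D.2) holds.

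**Step 3: Point (i).** Take $\zeta=1$ in (D.2), and combine (D.1) and (D.2) with Lemma 3. Taking the supremum over $H$ gives
$$e_N(q)\ge800^{-k}\tau_{N,r}/1280.$$
Lemma 2 yields (3.6), including the case $M_{N,r}=\infty$.

**Step 4: Point (ii).** Choose $H$ to attain at least half of the supremum in (2.3). The threshold in (D.2) is then at least $c_k\zeta M_{N,2}$, where $c_k>0$ depends only on $k$.

We construct models $f_t$, increasing integers $N_t$ and increasing points $z_t$. Start with $f_0=0$, $N_0=0$ and any $z_0$ in the range of $X_0$. Suppose that $f_{t-1}$ is supported in $\{x_0<z_{t-1}\}$. Apply Step 2, with $U=\{x_0>z_{t-1}\}$, to the algorithm
$$\phi\longmapsto\widehat\Sigma_N(f_{t-1}+\phi)-\Sigma(f_{t-1}).$$
Since $\varepsilon_N=o(M_{N,2})$, we obtain $N_t>N_{t-1}$ and a model $\phi_t$ with the following property. On $f_t=f_{t-1}+\phi_t$, the error of $\widehat\Sigma_{N_t}$ is at least $2\varepsilon_{N_t}$ with probability at least $1/4$.

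Choose $z_t$ to the right of $z_{t-1}$ and of the support of $\phi_t$, so close to the right endpoint that both conditions below hold:

- the algorithm $\widehat\Sigma_{N_t}$, run on $f_t$, visits $\{x_0\ge z_t\}$ with probability at most $1/8$;
- $\mathbb P(X_0>z_t)\le\min\{1/t,\ \varepsilon_{N_t}/\lambda_1\}$.

This is possible because the algorithm uses finitely many points of the open set $\Omega$.

The sum $f=\sum_t\phi_t$ is locally finite, hence smooth, and it satisfies $\nu\le1$. For each $x_0$, it is a product from Lemma 3 multiplied by a number in $[0,1]$. The factors have second moments at most $2\|T_j\|$, so A2 and A4 hold.

Finally, $f=f_t$ on $\{x_0<z_t\}$, and
$$0\le\Sigma(f)-\Sigma(f_t)\le\lambda_1\mathbb P(X_0>z_t)\le\varepsilon_{N_t}.$$
Thus (3.7) holds for every $N_t$.

## Appendix E. Proofs of Theorems 2 and 3

Both $\|\mathbf K_p\|_F$ and $|\mathrm{Tr}\,\mathbf K_p|$ are at most
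$$\xi=\frac{\Gamma(S,S')}{p(S,S')}\,\|\mathbf g(S,\mathbf Z)\|\,\|\mathbf g(S',\mathbf Z)\|.$$

For Theorem 3, the density $p_*$ is positive, so Lemma 1 gives unbiasedness. Direct substitution gives $\mathbb E[\xi^2]=\|T\|_{HS}^2\,\mathbb E[\nu(\mathbf Z)^2]$. This proves (4.12), and the multivariate central limit theorem proves (ii).

For Theorem 2, we may assume $1<q\le2$, since $\mathcal F_q\subseteq\mathcal F_2$ for $q\ge2$. Write $\tau=\tau_{N,r}$. The omitted part of (2.1) involves only cells with $a_\ell\le\tau$. Applying (B.3) to $\|\mathbf g(\cdot,\mathbf Z)\|\sqrt\omega$ bounds the bias by $7^k\tau$, in Frobenius norm and in trace. This also settles the case in which the estimator is zero.

Otherwise, (B.2) and (B.4) give $D\le2\cdot7^kN\tau^r$. Put
$$\gamma_\ell=\int_{I_\ell}\|\mathbf g(s,\mathbf Z)\|^2\omega(s)\,ds,$$
so that $\sum_\ell\gamma_\ell=\nu(\mathbf Z)$. By (B.1), the second moment of $\xi$, given $\mathbf Z$ and the selected cells, is at most
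$$c_{\ell\ell'}^2\,\bar a_{\ell\ell'}^{\,2}\,\gamma_\ell\gamma_{\ell'}/P_{\ell\ell'}^2.$$
Jensen's inequality and the identity $r(q-1)=q$ yield
$$
\begin{aligned}
\mathbb E[\xi^q\mid\mathbf Z]&\le\sum_{P_{\ell\ell'}>0}P_{\ell\ell'}^{1-q}\,c_{\ell\ell'}^q\,\bar a_{\ell\ell'}^{\,q}\,(\gamma_\ell\gamma_{\ell'})^{q/2}\\
&\le D^{q-1}\sum_{\ell,\ell'}c_{\ell\ell'}(\gamma_\ell\gamma_{\ell'})^{q/2}\\
&\le7^kD^{q-1}\sum_\ell\gamma_\ell^q\le7^kD^{q-1}\nu(\mathbf Z)^q.
\end{aligned}
$$
Hence $\|\xi\|_{L^q}\le7^k(2N)^{1/r}\tau$.

Let $\xi_1,\dots,\xi_m$ be the copies of $\xi$ in the sample. Symmetrization with random signs and $m\ge N/3$ give
$$\mathbb E\|\widehat\Sigma_{p_N}-\mathbb E\widehat\Sigma_{p_N}\|_F\le\frac2m\,\mathbb E\Big(\sum_{i=1}^m\xi_i^2\Big)^{1/2}\le2m^{-1/r}\|\xi\|_{L^q}\le5\cdot7^k\tau.$$
The total error is at most $6\cdot7^k\tau$, and Lemma 2 gives (4.10). The same argument applies to the trace. The statement for $\|\widehat\Sigma_{p_N}\|_F$ follows from the triangle inequality.

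## Appendix F. Proof of Proposition 1

We use the iteration behind the converse of Schur's test ([19]). All $L^p$ norms refer to the law of $\mathbf X_u$, whose density is $\omega$. Put
$$A\phi(s)=\frac1{\omega(s)}\int\Gamma(s,t)\phi(t)\,dt.$$
Since $\Gamma$ is positive semidefinite, the Cauchy–Schwarz inequality, approximation and duality give $\|A\phi\|_{4/3}\le\Lambda\|\phi\|_4$. In particular, (2.1) converges absolutely when $\mathbb E\|\mathbf g\|^4<\infty$.

Define $\phi_0=0$ and
$$\phi_{i+1}^3=\frac14+\frac3{4\Lambda}A\phi_i.$$
This sequence is increasing, and $\|\phi_i\|_4\le1$ by induction. Its limit $\phi$ is positive, with $\|\phi\|_4\le1$ and $A\phi\le\frac43\Lambda\phi^3$.

Take $p(s,t)=\phi(s)\phi(t)\Gamma(s,t)/D$. Its normalizing constant satisfies $D\le\Lambda$, and $\mathbf K_p$ is unbiased. Write $G(s)=\|\mathbf g(s,\mathbf Z)\|/\phi(s)$. Using symmetry and $2G(s)^2G(t)^2\le G(s)^4+G(t)^4$, we obtain
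$$\mathbb E[\xi^2]=D\,\mathbb E\iint G(s)^2G(t)^2\phi(s)\phi(t)\Gamma(s,t)\,ds\,dt\le D\,\mathbb E\int G^4\phi\,(A\phi)\,\omega\le\tfrac43\Lambda^2\,\mathbb E\|\mathbf g\|^4.$$
Since $m\ge N/3$, the upper bound follows.

For the lower bound, take $\phi\in C_c^\infty(\Omega_u)$ admissible in the definition of $\Lambda$, and let $b$ be its quadratic form. Let $\psi$ be its iterated primitive, so that $\partial_u\psi=\phi$ and $\Sigma(\psi)=b$. Use the functions $\chi_h$ of Appendix D with $\zeta=1$ and $L=4N$. On the zero model, the algorithm visits the support of some $\chi_h$ with probability at most $1/4$.

The model $L^{1/4}\chi_h\psi$ satisfies the fourth-moment bound and has index $b/(4\sqrt N)$. As in Step 1, the worst-case error is at least $3b/(32\sqrt N)$. Letting $b\to\Lambda$ completes the proof.

## Appendix G. Proof of Proposition 2

For Point (i), let $X^{(1)},\dots,X^{(4)}$ be independent copies of $X_j$, and write $\rho=\rho_j$. For the linear model, the kernel (4.30) of [1] equals, almost surely,
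$$K=\frac{\mathbb 1[X^{(3)}\text{ and }X^{(4)}\text{ lie between }X^{(1)}\text{ and }X^{(2)}]}{2\rho(X^{(3)})\rho(X^{(4)})}.$$
Fix $x_*\in\Omega_j$ and put $R(x)=1+\int_{x_*}^xds/\rho(s)$. Then
$$\mathbb E[K^2]=\tfrac14\,\mathbb E\big[(R(X^{(1)})-R(X^{(2)}))^2\big],$$
which is finite only if $\mathbb E[R(X_j)^2]<\infty$.

By reflection, we may assume that $\Omega_j$ is unbounded to the right. For every $x>x_*$, the Cauchy–Schwarz inequality gives
$$(x-x_*)^2\le\int_{x_*}^xR^2\rho\ \int_{x_*}^x\frac{R'}{R^2}\le\mathbb E[R(X_j)^2].$$
Hence $\mathbb E[K^2]=\infty$. Sums of $m$ centered i.i.d. variables, divided by $\sqrt m$, converge in distribution only if their variance is finite ([20], Section 10.1). This proves (i).

For Point (ii), take $\ell=\lceil\log(4N)\rceil$. Let $f$ be the primitive of $\eta_\ell$ from Appendix C that vanishes to the left of $I_\ell$, rescaled so that $\nu=1$. The argument for (C.2), together with (C.1) and (5.14) for $\beta=2$, gives
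$$\Sigma(f)\ge a_\ell/237\ge c'/\log N$$
for an absolute constant $c'>0$.

The support of $f$ has probability at most $e^{-\ell}\le1/(4N)$. All $N$ points therefore miss it with probability at least $3/4$. Comparing $f$ with the zero model gives a worst-case mean error of at least $3\Sigma(f)/8$, which proves (ii).
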